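# PRESCRIBING THE SECOND DERIVATIVES OF A CONVEX FUNCTION AT A KINK

Claude

*Autonomous unpublished manuscript*

**Abstract.** At a kink, a convex function on $\mathbb R^n$ can have a different second epi-derivative for each subgradient. This paper asks which families of closed, proper, convex functions, positively homogeneous of degree two, arise in that way. When the subdifferential is semialgebraic, or more generally has piecewise continuous normal cones, three conditions are necessary and sufficient: the domains lie in the normal cones, and the dependence on the subgradient is concave and of the first Baire class. For arbitrary subdifferentials these conditions do not suffice. A fourth completes the characterization in the plane, and in all dimensions for functions whose recovery paths approach the normal cones at a common rate. Over a compact subdifferential, a family satisfying the four conditions determines the function to second order exactly when the subdifferential is a polytope and the family is finite and continuous on the graph of the normal cone mapping. Second semi-derivatives at interior points of the domain are characterized as well.

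**Keywords:** Convex analysis, second epi-derivatives, second semi-derivatives, Baire class one, polytopes

**AMS Subject Classification:** 26B25, 49J52, 26A21

## 1. Introduction

The first derivatives that a closed, proper, convex function $f$ on $\mathbb R^n$ can have at a point $x$ are easy to list, since every closed convex set is a possible $\partial f(x)$. Second derivatives are equally well understood when $f$ is differentiable at $x$. Rockafellar [1] shows that a second semi-derivative is then a finite convex function, positively homogeneous of degree two, and plainly every such function occurs. He also shows that it exists exactly when the second epi-derivative exists and is finite. A finite epi-derivative thus supplies an expansion of $f(x+w)$ with error $o(|w|^2)$.

At a kink, where $\partial f(x)$ has more than one element, the two notions separate. The difference quotients for the semi-derivative $d^2f(x)$ need not be convex, and [1] sets that case aside. The epi-derivative becomes a family of convex functions $d^2f(x\,|\,v)$, one for each $v\in\partial f(x)$. What can these objects be, and when do they still determine $f$ to second order?

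In this paper we begin with semi-derivatives at interior points of $\operatorname{dom}f$. Beyond continuity and homogeneity, the only restriction turns out to be convexity on each normal cone to $\partial f(x)$. We then construct convex functions with a prescribed family of epi-derivatives. This gives a complete description of the possible families when the normal cones vary piecewise continuously, as they do for polyhedral, semialgebraic and smooth sets, and also when $n=2$. For other subdifferentials it describes the families attained with a common rate, in a sense defined below. Finally, for bounded subdifferentials, we identify which of these families determine $f$ up to $o(|w|^2)$, and we find the expansion they provide.

Second derivatives at kinks were studied in [2] and [3], and Chapter 13 of [4] contains the general theory. The domain and concavity conditions used below are known to be necessary; cf. [4; 13.5]. Later work, such as [5] and [6], establishes twice epi-differentiability for structured functions and computes the derivatives. For the inverse problem, the closest result we know is of first order: Azagra, Ferrera, Gómez-Gil and Mudarra [7] construct convex functions with prescribed subdifferentials on a set. Second-order models in the form of a maximum appear as a definition in [8], and are built from Hessians at nearby points in [9]. Here they are derived from the epi-derivatives at a single point.

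Several ideas in the proofs are borrowed. Section 2 differentiates a convex envelope, as in Alexandrov's treatment of Wulff shapes [10; §7.5]. Section 3 approximates a Baire-one function from within a convex class, in the manner of Odell and Rosenthal [11], and assembles the approximations on separated scales, as in Borel's theorem on Taylor series. Section 4 uses the property of polytopes that underlies the theorem of Gale, Klee and Rockafellar [12].

## 2. Second derivatives prescribed through semi-differentiation

Throughout, we normalize to $x=0$ and $f(0)=0$. The intended subdifferential is a nonempty closed convex set $C\subset\mathbb R^n$, with support function $\sigma$ and normal cones
$$N(v)=\{w\mid \langle v,w\rangle=\sigma(w)\},\qquad v\in C.$$
We write $\delta_K$, $d_K$ and $K^\circ$ for the indicator, distance function and polar of a set $K$. *Homogeneous* will mean positively homogeneous of degree two. The class of closed, proper, convex, homogeneous functions is denoted by $\mathcal H$. Its members are nonnegative and vanish at $0$.

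When $\partial f(0)=C$ we have $f\ge\sigma$, so the functions
$$f^v_\tau(w)=\frac{f(\tau w)-\tau\langle v,w\rangle}{\tau^2},\qquad v\in C,\ \tau>0, \tag{2.1}$$
are nonnegative. They are convex in $w$ and affine in $v$. Their epi-convergence to $q_v$ as $\tau\searrow0$ means that $\liminf f^v_\tau(w_\tau)\ge q_v(w)$ whenever $w_\tau\to w$, and that $f_\tau^v(w_\tau)\to q_v(w)$ for some $w_\tau\to w$, called a *recovery path*.

We say that a closed, proper, convex function $f$ *realizes* the family $q=\{q_v\}_{v\in C}$ if $f(0)=0$, $\partial f(0)=C$, and this convergence holds for every $v\in C$. Thus $q_v=\frac12d^2f(0\,|\,v)$, and $q_v\in\mathcal H$ by [1; Theorem 4.1].

One calculation will be used repeatedly.

**Proposition 2.1.** *Let $C$ be compact, and let $Q:C\times\mathbb R^n\to\mathbb R$ be continuous, and concave in its first argument. Put*
$$m_\tau(w)=\sup_{v'\in C}\{\tau^{-1}\langle v',w\rangle+Q(v',w)\},\qquad m^v_\tau(w)=m_\tau(w)-\tau^{-1}\langle v,w\rangle. \tag{2.2}$$
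*For each $v\in C$, the functions $m_\tau^v$ epi-converge to $Q(v,\cdot)+\delta_{N(v)}$. Moreover, for $w\in N(v)$ and $\varepsilon>0$ there is a vector $y$ with $\limsup m^v_\tau(w-\tau y)\le Q(v,w)+\varepsilon$.*

**Proof.** The lower limit inequality holds because $m^v_\tau(w)$ is at least $Q(v,w)$, and also at least $\tau^{-1}[\sigma(w)-\langle v,w\rangle]+\min_CQ(\cdot,w)$. Given $w\in N(v)$ and $\varepsilon>0$, concavity and continuity provide $y$ such that
$$Q(v',w)\le Q(v,w)+\varepsilon+\langle y,v'-v\rangle\quad\text{for all }v'\in C. \tag{2.3}$$
Since $\langle v'-v,w\rangle\le0$, it follows that
$$m^v_\tau(w-\tau y)\le Q(v,w)+\varepsilon+\sup_{v'\in C}|Q(v',w-\tau y)-Q(v',w)|. \tag{2.4}$$
The last term tends to $0$, and $\varepsilon$ is arbitrary. □

The passage from (2.3) to (2.4) does not need $C$ to be bounded.

At an interior point of $\operatorname{dom}f$ the set $C$ is compact, and twice semi-differentiability means that
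$$f(w)=\sigma(w)+h(w)+o(|w|^2) \tag{2.5}$$
for a continuous homogeneous function $h=\frac12d^2f(0)$.

**Theorem 2.2.** *Let $C$ be compact and let $h:\mathbb R^n\to\mathbb R$ be continuous and homogeneous. A closed, proper, convex function satisfying (2.5) exists if and only if $h$ is convex on each cone $N(v)$. In that case the convex envelope of $\sigma+h$ is such a function, and every such function realizes $q_v=h+\delta_{N(v)}$.*

**Proof.** Under (2.5), Proposition 2.1 with $Q(v,w)=h(w)$ shows that $f^v_\tau$ epi-converges to $h+\delta_{N(v)}$. An epi-limit of convex functions is convex, so the condition is necessary.

Suppose the condition holds. The cones $N(v)$ cover $\mathbb R^n$, so $h\ge0$, and $\gamma=\sqrt h$ is sublinear on each of them. The convex envelope $f$ satisfies $\sigma\le f\le\sigma+h$. It therefore suffices to consider $\tau^\nu\searrow0$ and $w^\nu\to w$ for which
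$$r^\nu=[f(\tau^\nu w^\nu)-\tau^\nu\sigma(w^\nu)]/(\tau^\nu)^2$$
converges, and to show that the limit is at least $h(w)$.

By Carathéodory's theorem, $w^\nu$ is a convex combination $\sum_{i=0}^n\lambda_iw_i$ with $\sum\lambda_i(\sigma+h)(\tau^\nu w_i)\le f(\tau^\nu w^\nu)+(\tau^\nu)^3$. Put $y_i^\nu=\lambda_iw_i$. Convexity of the square gives
$$\frac1{\tau^\nu}\Big[\sum_i\sigma(y^\nu_i)-\sigma(w^\nu)\Big]+\Big[\sum_i\gamma(y_i^\nu)\Big]^2\le r^\nu+\tau^\nu,\qquad \sum_iy_i^\nu=w^\nu. \tag{2.6}$$
Both terms on the left of the inequality are nonnegative. Suppose the $y_i^\nu$ are bounded, with limits $y_i$ along a subsequence. Then $\sum\sigma(y_i)=\sigma(w)$, so every cone $N(v)$ containing $w$ contains all the $y_i$. Hence $\sum\gamma(y_i)\ge\gamma(w)$, and we are done.

To arrange boundedness, let $L$ be the subspace $\bigcap_vN(v)$, and let $M$ be the subspace of those $y\in L$ with $\gamma(y)=\gamma(-y)=0$. For $y\in M$ and any $u$ we have $\gamma(u+y)=\gamma(u)$ and $\sigma(u+y)=\sigma(u)+\sigma(y)$, and $\sigma$ is linear on $M$. We can thus transfer the $M$-components of $y_1^\nu,\dots,y_n^\nu$ to $y_0^\nu$ without affecting (2.6).

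If the vectors were still unbounded, division by their largest norm would give limits $\bar y_i$, not all zero, with $\sum\bar y_i=0$, $\sum\sigma(\bar y_i)=0$ and $\gamma(\bar y_i)=0$. The first two equations put every $\bar y_i$ in $L$. Then $\gamma(-\bar y_i)\le\sum_{l\ne i}\gamma(\bar y_l)=0$, so $\bar y_i\in M$. But $\bar y_1,\dots,\bar y_n\in M^\perp$, so all the $\bar y_i$ vanish, a contradiction. □

When $C$ is a singleton, this is the convexity found in [1; Proposition 3.1]. When $C$ is a Euclidean ball the nontrivial normal cones are rays, and every nonnegative continuous homogeneous function occurs, however irregular it is on the unit sphere.

## 3. Second derivatives prescribed through variational convergence

Now $C$ may be unbounded, and the functions $q_v\in\mathcal H$ may take the value $\infty$. To work with finite quantities, let $j=\frac12|\cdot|^2$ and define
$$h^\sharp(z)=(h+j)^*(z)=\max_w\{\langle z,w\rangle-h(w)-j(w)\}.$$
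We need the following standard facts.

(F1) The transform maps $\mathcal H$ bijectively onto the set of finite homogeneous functions $\varphi$ such that $\varphi$ and $j-\varphi$ are convex (Moreau [13]). This set is convex. Its members satisfy $0\le\varphi\le j$ and are equi-Lipschitz on bounded sets.

(F2) For closed, proper, convex functions, $h^\nu$ epi-converges to $h$ if and only if $(h^\nu)^\sharp\to h^\sharp$ on a dense set. The latter convergence is then locally uniform, and the envelopes $\min_{w'}\{h^\nu(w')+r|w-w'|^2\}$ converge to that of $h$ for every $w$ and $r>0$ [4; 7.17, 7.37, 11.34].

(F3) For $h\in\mathcal H$, a closed convex cone $K$ and $r>0$,
$$(h+\delta_K)^\sharp(z)\le(h+rd_K)^\sharp(z)=\min\{h^\sharp(z-u)\mid u\in K^\circ,\ |u|\le r\}.$$

(F4) For a family in $\mathcal H$, the function $v\mapsto h_v(w)$ is concave for every $w$ if and only if $h_v^\sharp(z)$ is jointly convex in $(v,z)$. This is partial conjugation.

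Recall that a real function is of the *first Baire class* if it is a pointwise limit of a sequence of continuous functions. Equivalently, inverse images of open sets are $F_\sigma$ [14; §24]. The conditions we consider are these:

(a) $\operatorname{dom}q_v\subset N(v)$ for every $v\in C$.

(b) For every $w$, the function $v\mapsto q_v(w)\in[0,\infty]$ is concave on $C$.

(c) For every $z$, the function $v\mapsto q_v^\sharp(z)$ is of the first Baire class on $C$.

(d) For every $z$ and $\varepsilon>0$, the set $C$ is a countable union of sets $S$ such that
$$(q_v+\delta_K)^\sharp(z)\ge q_v^\sharp(z)-\varepsilon\quad\text{whenever } v^\nu\in S,\ v^\nu\to v,\ N(v^\nu)\to K. \tag{3.1}$$

In (3.1) the cones converge as sets, and $v$ need not belong to $S$. The cone $K$ can be smaller than $N(v)$, and the condition says that restricting $q_v$ to it makes little difference. Constant sequences show that (d) implies (a).

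We say that $f$ realizes $q$ *with a common rate* if there is a function $\omega(\tau)\to0$ such that, for every $v\in C$ and $w\in\operatorname{dom}q_v$, some recovery path has $d_{N(v)}(w_\tau)\le\omega(\tau)$ for small $\tau$. How small $\tau$ must be may depend on $v$ and $w$, and no speed is required for the convergence of the values. Recovery paths with $w_\tau=w+O(\tau)$, for instance, have the common rate $\sqrt\tau$.

**Proposition 3.1.** *If $f$ realizes $q$, then (a), (b) and (c) hold. If it does so with a common rate, then (d) holds too.*

**Proof.** Condition (a) follows from $f\ge\sigma$. For (b), take a recovery path at a convex combination of two subgradients and use the affine dependence on $v$ in (2.1). Condition (c) follows from (F2) and the identity
$$(f^v_\tau)^\sharp(z)=\tau^{-2}f^\sharp(v+\tau z), \tag{3.2}$$
whose right side is continuous in $v$.

Fix $z$ and $\varepsilon$. By (c), $C$ is a countable union of compact sets $F$, on each of which $\alpha<q_v^\sharp(z)<\alpha+\varepsilon$ for some $\alpha$. Let $S_{F,k}$ consist of the $v\in F$ such that, for every $\tau\le1/k$, some $w$ satisfies
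$$d_{N(v)}(w)\le\omega(\tau),\qquad \langle z,w\rangle-f^v_\tau(w)-j(w)\ge\alpha. \tag{3.3}$$
A recovery path for the maximizer in $q_v^\sharp(z)$ shows that these sets cover $F$. All the vectors $w$ in (3.3) lie in one bounded set, because $f_\tau^v\ge0$.

Suppose $v^\nu\in S_{F,k}$, $v^\nu\to v$ and $N(v^\nu)\to K$. For each $\tau\le1/k$, lower semicontinuity of $f$ gives a vector satisfying (3.3) at $v$ with $K$ in place of $N(v)$. A cluster point as $\tau\searrow0$ is a vector $w\in K$ with $\langle z,w\rangle-q_v(w)-j(w)\ge\alpha$. Since $v\in F$, this proves (3.1). □

For the converse we first approximate $q$ by continuous families. Write $\varphi(v,z)=q_v^\sharp(z)$. Let $\mathcal A$ be the set of continuous, jointly convex functions $a$ on $C\times\mathbb R^n$ for which every $a(v,\cdot)$ is the transform of a member of $\mathcal H$. By (F1), $\mathcal A$ is convex, and it contains $0$.

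**Proposition 3.2.** *Assume (b) and (c). Suppose finitely many compact sets $X_i\subset C\times\mathbb R^n$, numbers $\alpha_i$ and signs $s_i=\pm1$ are given, with $s_i(\varphi-\alpha_i)>0$ on $X_i$. Then some $a\in\mathcal A$ satisfies $s_i(a-\alpha_i)>0$ on $X_i$ for every $i$.*

**Proof.** Suppose not. Separate the tuples $(s_i(a-\alpha_i)|_{X_i})_i$ from the open cone of tuples of strictly positive continuous functions. This gives finite nonnegative measures $\mu_i$ on $X_i$, not all zero, with
$$\sum_i\int s_i(a-\alpha_i)\,d\mu_i\le0\quad\text{for all }a\in\mathcal A.$$
The same sum is positive for the Borel function $\varphi$. We will reach a contradiction by approximating $\varphi$ from $\mathcal A$ in $L^1(\mu)$, where $\mu=\sum\mu_i$.

All these functions lie between $0$ and $j(z)$. By Lusin's theorem there are compact sets $S\subset C$, with $\mu((C\setminus S)\times\mathbb R^n)$ arbitrarily small, on which $\varphi(\cdot,z)$ is continuous for every $z\in\mathbb Q^n$. It is enough to approximate on $S\times\mathbb R^n$.

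For $r>0$ let $H(v,w)=\min_{w'}\{q_v(w')+r|w-w'|^2\}$. This is finite, nonnegative, concave in $v\in C$, and convex and homogeneous in $w$. By (F2) it is continuous in $v$ relative to $S$. Let $D$ be the closed cone generated by $C\times\{1\}$, and put
$$H_S(v,w)=\max\Big\{\int H(v',w)\,d\lambda(v')\ \Big|\ (v,1)-\int(v',1)\,d\lambda(v')\in D\Big\},$$
where $\lambda$ ranges over the finite nonnegative measures on $S$. The feasible measures have mass at most $1$ and include $0$. The feasible pairs $(v,\lambda)$ form a convex set that is closed under weak* convergence of $\lambda$. Hence $H_S$ is nonnegative, concave and upper semicontinuous in $v$, and convex and homogeneous in $w$.

We claim that $H_S\le H$. If a feasible $\lambda$ has mass $t\in(0,1)$ and barycenter $\bar v$, then $v\in t\bar v+(1-t)C$. If it has mass $t=1$, then $v-\bar v$ is a recession direction of $C$. In both cases concavity and nonnegativity give $\int H\,d\lambda\le tH(\bar v,w)\le H(v,w)$. This proves the claim, and point masses show that $H_S=H$ on $S$.

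Fix $v_0\in\operatorname{ri}C$, and for $0<\theta<1$ let
$$a_{r,\theta}(v,\cdot)=H_S((1-\theta)v+\theta v_0,\cdot)^\sharp.$$
Finite concave functions are continuous on $\operatorname{ri}C$, so $a_{r,\theta}\in\mathcal A$ by (F2) and (F4). As $\theta\searrow0$, concavity and upper semicontinuity give $H_S((1-\theta)v+\theta v_0,w)\to H_S(v,w)$. As $r\to\infty$, $H(v,\cdot)$ increases to $q_v$. Thus $\lim_r\lim_\theta a_{r,\theta}=\varphi$ on $S\times\mathbb R^n$, and dominated convergence finishes the proof. □

Condition (d) now lets us keep the recovering vectors inside the normal cones.

**Proposition 3.3.** *Assume (a)–(d). There are continuous functions $R_k$ on $C\times\mathbb R^n$, concave in $v$ and convex and homogeneous in $w$, with*
$$0\le R_k(v,w)\le\sqrt k\,|w|^2,\qquad R_{k+1}(v,w)\le R_k(v,w)+2|w|^2/\sqrt k, \tag{3.4}$$
*such that both $R_k(v,\cdot)$ and $R_k(v,\cdot)+\delta_{N(v)}$ epi-converge to $q_v$ for every $v\in C$.*

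**Proof.** For each $z\in\mathbb Q^n$ and $\alpha\in\mathbb Q$, use (c) to write $\{v\mid\varphi(v,z)<\alpha\}$ as a countable union of compact sets $F$. We can also write $\{v\mid\varphi(v,z)>\alpha\}$ as a countable union of bounded sets $S$ such that, for every $k$, we have $\varphi>\alpha$ on the compact set
$$X(S,z,k)=\operatorname{cl}\{(v,z-u)\mid v\in S,\ u\in N(v)^\circ,\ |u|\le k\}.$$
To do so, express each set $\{v\mid\varphi(v,z)>\alpha+1/i\}$ as a countable union of compact sets, and intersect these with the sets that (d) provides for $\varepsilon=1/i$. Suppose $(v^\nu,u^\nu)\to(v,u)$ with $v^\nu\in S$ and $u^\nu\in N(v^\nu)^\circ$. Along a subsequence $N(v^\nu)\to K$, and then $u\in K^\circ$. By (F3) and (3.1), $\varphi(v,z-u)\ge\varphi(v,z)-1/i>\alpha$, as required.

Enumerate the triples $(F,z,\alpha)$ and $(S,z,\alpha)$. Proposition 3.2 gives $a_k\in\mathcal A$ with $a_k<\alpha$ on $F\times\{z\}$ and $a_k>\alpha$ on $X(S,z,k)$ for the first $k$ triples of each kind. The averages $\bar a_k=(a_1+\dots+a_k)/k$ belong to $\mathcal A$. For $v\in C$ and $z\in\mathbb Q^n$ they satisfy
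$$\limsup_k\bar a_k(v,z)\le\varphi(v,z)\le\liminf_k\,\min\{\bar a_k(v,z-u)\mid u\in N(v)^\circ,\ |u|\le\sqrt k\}.$$
For the second inequality, discard the terms $a_i$ with $i<\sqrt k$, which are nonnegative and form a vanishing fraction of the $k$ terms.

Write $\bar a_k(v,\cdot)=h_{k,v}^\sharp$ with $h_{k,v}\in\mathcal H$. By (F2) and (F3), both $h_{k,v}$ and $h_{k,v}+\sqrt k\,d_{N(v)}$ epi-converge to $q_v$. Define
$$R_k(v,w)=\min_{w'}\{h_{k,v}(w')+\sqrt k\,|w-w'|^2\}.$$
Continuity and concavity follow from (F2) and (F4). Convexity, homogeneity and the first part of (3.4) are clear. Conjugating $\bar a_{k+1}\ge\frac k{k+1}\bar a_k$ in $z$ and using homogeneity, we get
$$h_{k+1,v}\le(1+1/k)h_{k,v}+j/k.$$
The minimizer defining $R_k(v,w)$ has $|w'|\le|w|$, because the proximal mapping is nonexpansive and fixes $0$. Using it in the formula for $R_{k+1}$ gives the second part of (3.4).

If $w_k\to w$ and $R_k(v,w_k)$ is bounded along a subsequence, the corresponding minimizers tend to $w$. Hence $\liminf R_k(v,w_k)\ge q_v(w)$. For $w\in\operatorname{dom}q_v$, choose $w_k'\to w$ with $h_{k,v}(w_k')+\sqrt k\,d_{N(v)}(w_k')\to q_v(w)$. The projection $w_k$ of $w'_k$ on $N(v)$ satisfies $|w_k-w_k'|^2=O(1/k)$, so $R_k(v,w_k)\le q_v(w)+o(1)$. □

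It remains to combine the $R_k$ into one convex function, with each governing its own range of scales.

**Theorem 3.4.** *Let $C\subset\mathbb R^n$ be any nonempty closed convex set. A family $\{q_v\}_{v\in C}$ in $\mathcal H$ can be realized with a common rate if and only if it satisfies (a)–(d). The rate can then be taken to be $\sqrt\tau$, and the function can be taken finite if $C$ is bounded.*

**Proof.** Necessity is Proposition 3.1. For sufficiency, take the functions $R_k$ of Proposition 3.3. By (3.4) and uniform continuity on bounded sets, there is $\Lambda_k\ge0$ such that
$$R_k(v',w)\le R_k(v,w)+1/k+\Lambda_k|v'-v|\quad\text{when } v,v'\in C,\ |v|\le k,\ |w|\le k.$$
An affine function of $v'$ can be inserted between the two sides. So for such $v$ and $w$, (2.3) holds with $Q=R_k$, $\varepsilon=1/k$ and $|y|\le\Lambda_k$. Choose any positive numbers $\tau_k$ such that, for $k\ge2$,
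$$\tau_k\le(k+\Lambda_{k-1})^{-2},\qquad \tau_k\le\tau_{k-1}/(2k^4). \tag{3.5}$$
The function $\gamma_k=\sqrt{R_k}$ is sublinear in $w$ and at most $k|w|$. Define
$$\psi_k(v,w)=\max\{2s\gamma_k(v,w)-s^2\mid \tau_{k+1}/k\le s\le k^2\tau_k\},\qquad\psi=\sup_k\psi_k,$$
$$f(w)=\sup_{v\in C}\{\langle v,w\rangle+\psi(v,w)\}. \tag{3.6}$$
We have $0\le\psi(v,w)\le2\tau_1|w|$. Hence $f$ is closed and convex, $f\ge\sigma$, $f(0)=0$, and $f$ is finite when $C$ is bounded.

Fix $\rho\ge2$. Let $|w|\le\rho\le k$ and $\tau_{k+1}<\tau\le\tau_k$. The admissible choice $s=\max\{\tau\gamma_k(v,w),\tau_{k+1}/k\}$ gives
$$\psi_k(v,\tau w)\ge\tau^2[R_k(v,w)-k^{-2}].$$
In the other direction, the definition of $\psi_i$ and the bound $\gamma_i(v,\tau w)\le i\rho\tau$ give
$$\psi_i(v,\tau w)\le\begin{cases}\tau^2R_i(v,w)&\text{for every } i,\\ 0&\text{if } i<k\text{ and }2k^3\tau\le\tau_{i+1},\\ \rho\tau^2/k&\text{if } i>k\text{ and }2i^4\tau_i\le\tau.\end{cases}$$
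By (3.5), the last two cases cover all $i$ with $|i-k|\ge2$. Applying (3.4) to the remaining three indices, we obtain
$$R_k(v,w)-\varepsilon_k\le\tau^{-2}\psi(v,\tau w)\le R_{k-1}(v,w)+\varepsilon_k, \tag{3.7}$$
where $\varepsilon_k\to0$ depends only on $k$ and $\rho$. We record for Section 4 that the same estimates give
$$|\tau^{-2}\psi(v,\tau w)-R_k(v,w)|\le\varepsilon_k\quad\text{if }\ 2(k+1)^4\tau_{k+1}\le\tau\le\tau_k/(2k^3). \tag{3.8}$$

Since $\tau_k\sqrt k\to0$, (3.4) and (3.7) imply $f(\tau w)/\tau\to\sigma(w)$. Thus $\partial f(0)=C$. Also $f^v_\tau(w)\ge R_k(v,w)-\varepsilon_k$, which yields the lower limit inequality for epi-convergence to $q_v$.

For $w\in\operatorname{dom}q_v$, choose $w_k\in N(v)$ with $w_k\to w$ and $R_k(v,w_k)\to q_v(w)$. For large $k$, let $y_k$ be the vector provided above for $(v,w_k)$. Set
$$w_\tau=w_{k-1}-\tau y_{k-1}\quad\text{for }\tau_{k+1}<\tau\le\tau_k.$$
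By (3.5), $d_{N(v)}(w_\tau)\le\tau|y_{k-1}|\le\sqrt\tau\le1/k$. By convexity and (3.4), the functions $R_{k-1}(v',\cdot)$ have Lipschitz constant $O(\sqrt k)$ on any fixed ball, uniformly in $v'$. Therefore (3.7) and (2.4) give
$$f_\tau^v(w_\tau)\le R_{k-1}(v,w_{k-1})+\frac1{k-1}+O(k^{-1/2})+\varepsilon_k\ \longrightarrow\ q_v(w).$$
This is a recovery path with the asserted rate. □

Call $N$ *piecewise continuous* if $C$ is a countable union of closed sets relative to each of which $N$ is continuous. For such sets, neither the rate nor (d) has to be mentioned.

**Corollary 3.5.** *If $N$ is piecewise continuous, a family in $\mathcal H$ can be realized if and only if it satisfies (a), (b) and (c). This applies when $C$ is semialgebraic or has $\mathcal C^1$ relative boundary. When $C$ is polyhedral, (a) and (b) are enough.*

**Proof.** On a closed set of continuity, the cone $K$ in (3.1) equals $N(v)$. So (a) implies (d), and Proposition 3.1 and Theorem 3.4 give the equivalence.

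In the $\mathcal C^1$ case, $N$ is constant on $\operatorname{ri}C$ and continuous on the relative boundary. In the semialgebraic case, $d_{N(v)}(w)$ is semialgebraic, locally bounded and continuous in $w$. For such a function, $C$ has a finite partition into semialgebraic sets $A$ such that the function is continuous on each $A\times\mathbb R^n$ [15; Chapter 6, §2]. Each $A$ is a countable union of compact sets.

Finally, (b) makes $\varphi(\cdot,z)$ convex, hence continuous on the relative interior of each face of $C$. If there are finitely many faces, inverse images of open sets are $F_\sigma$, so (c) holds. □

For example, let $C$ be the unit ball. For $|v|=1$ one can prescribe $q_v(sv)=\kappa(v)s^2$, $s\ge0$, with any nonnegative function $\kappa$ of the first Baire class on the sphere.

In the plane, the rate can be dropped for every $C$.

**Corollary 3.6.** *When $n=2$, a family in $\mathcal H$ can be realized if and only if it satisfies (a)–(d).*

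**Proof.** Only the necessity of (d) remains. If $C$ has empty interior it is polyhedral, and (a) implies (d). Otherwise, cover $\operatorname{int}C$ by countably many compact subsets, on which (3.1) is trivial. With $F$ and $\alpha$ as in the proof of Proposition 3.1, cover the boundary by the sets
$$S=\{v\in F\cap\operatorname{bdry}C\mid f^\sharp(v+\tau z)\ge\alpha\tau^2\text{ for all }\tau\le1/k\}.$$
Let $v^\nu\in S$, $v^\nu\to v$ and $N(v^\nu)\to K$. We may assume that $v^\nu\ne v$ and $(v^\nu-v)/|v^\nu-v|\to u$. Then $\langle u,\cdot\rangle\le0$ on $N(v)$, while $K\subset N(v)$ and $\langle u,\cdot\rangle\ge0$ on $K$. Since $K\ne\{0\}$ and $N(v)$ contains no line, $K$ is the ray $N(v)\cap u^\perp$.

Taking $\tau=|v^\nu-v|/s$ and using (3.2), we find that $q_v^\sharp(z+su)\ge\alpha$ for every $s>0$. The maximizers defining these values lie in $N(v)$ and are therefore bounded. As $s\to\infty$, they cluster at some $w\in N(v)\cap u^\perp$ with $\langle z,w\rangle-q_v(w)-j(w)\ge\alpha$. This proves (3.1). □

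Condition (d) is a real restriction.

**Example 3.7.** *There is a family over a compact set $C\subset\mathbb R^2$ that satisfies (a), (b) and (c) but cannot be realized.*

**Proof.** Take a strictly convex body $C$ whose corners are dense in its boundary. For $v$ on the boundary, let $e(v)$ be the unit vector bisecting $N(v)$, and let $q_v$ be the indicator of the ray through $e(v)$. For interior $v$ let $q_v=\delta_{\{0\}}$. Then (a) holds, and strict convexity gives (b). The function $q_v^\sharp(z)$ vanishes in the interior and equals $\frac12\max\{0,\langle e(v),z\rangle\}^2$ on the boundary. Since $e$ is continuous except at the countably many corners, (c) holds.

Choose $z$ and a boundary arc on which $\langle e(v),z\rangle\ge1$. By Baire's theorem, any countable cover of $C$ has a member $S$ that is dense in a subarc. Approach a corner $v$ of that subarc from one side through $S$. The normal cones converge to an edge $K$ of $N(v)$, so $q_v+\delta_K=\delta_{\{0\}}$. The left side of (3.1) is then $0$, whereas $q_v^\sharp(z)\ge\frac12$. Thus (d) fails, and Corollary 3.6 applies. □

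## 4. Taylor-like expansions recovered from epi-derivatives

We turn from existence to uniqueness, and assume from now on that $C$ is compact. Call $q$ *continuous* if $(v,w)\mapsto q_v(w)$ is finite and continuous on $\operatorname{gph}N$. By Tietze's theorem, applied where $|w|=1$, this function then extends from $\operatorname{gph}N$ to a continuous function $Q$ on $C\times\mathbb R^n$ that is homogeneous in $w$.

**Theorem 4.1.** *Suppose $C$ is a polytope and $f$ realizes a continuous family $q$. For any such extension $Q$,*
$$f(w)=\max_{v\in C}\{\langle v,w\rangle+Q(v,w)\}+o(|w|^2). \tag{4.1}$$

**Proof.** Take $\tau^\nu\searrow0$ and unit vectors $w^\nu\to w$, and abbreviate $f^v_{\tau^\nu}$ to $f_\nu^v$. It suffices to show that
$$E^\nu=\min_{v\in C}\{f^v_\nu(w^\nu)-Q(v,w^\nu)\}$$
tends to $0$ along a subsequence. We pass to subsequences freely.

Let the minimizers $v^\nu$ converge to $\bar v$. Near $\bar v$ the polytope coincides with a cone having vertex $\bar v$, so $v^\nu\in(1-\theta^\nu)\bar v+\theta^\nu C$ with $\theta^\nu\to0$. The quotients are nonnegative and affine in $v$, so $f_\nu^{v^\nu}\ge(1-\theta^\nu)f_\nu^{\bar v}$. Since $q_{\bar v}(w)\ge Q(\bar v,w)$, we get $\liminf E^\nu\ge0$.

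For the upper estimate we need recovery at moving subgradients. Let $F$ be a face of $C$, and put $N_F=\bigcap_{v\in F}N(v)$. We claim that, whenever $v^\nu\to\bar v$ in $F$, $u\in N_F$ and $\varepsilon>0$, there exist $u^\nu\to u$ with
$$\limsup f_\nu^{v^\nu}(u^\nu)\le Q(\bar v,u)+\varepsilon. \tag{4.2}$$
Indeed, take $v_0\in\operatorname{ri}F$ and $v_\theta=(1-\theta)\bar v+\theta v_0$ with $0<\theta<1$. For large $\nu$ we have $v_\theta\in(1-\theta)v^\nu+\theta F$, and therefore $(1-\theta)f^{v^\nu}_\nu\le f_\nu^{v_\theta}$. A recovery path at $v_\theta$ gives the bound $Q(v_\theta,u)/(1-\theta)$, which suffices for small $\theta$.

Compactness of $C$ puts $0$ in $\operatorname{int}\operatorname{dom}f$, so we can choose $y^\nu\in\partial f(\tau^\nu w^\nu)$. For any $v^\nu\in C$ and any $u^\nu$, the subgradient inequality reads
$$0\le f_\nu^{v^\nu}(w^\nu)\le f_\nu^{v^\nu}(u^\nu)+\langle z^\nu,w^\nu-u^\nu\rangle,\qquad z^\nu=(y^\nu-v^\nu)/\tau^\nu. \tag{4.3}$$
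First let $v^\nu$ be the projection of $y^\nu$ on $C$. We may assume these points converge and lie in the relative interior of one face $F$, so that $z^\nu\in N_F$. Suppose $|z^\nu|\to\infty$ and $z^\nu/|z^\nu|\to\zeta$. Then (4.2) with $u=2\zeta$ makes the right side of (4.3) tend to $-\infty$, which is impossible. Hence $d_C(y^\nu)=O(\tau^\nu)$.

Now choose a nonempty face $F$ of least dimension for which $d_F(y^\nu)=O(\tau^\nu)$ along a subsequence. Redefine $v^\nu$ as the projection of $y^\nu$ on $F$, with limit $\bar v$. The vectors $z^\nu$ are then bounded, and (4.3) with $u^\nu=0$ gives
$$\sigma(w^\nu)-\langle v^\nu,w^\nu\rangle\le\tau^\nu f_\nu^{v^\nu}(w^\nu)=O(\tau^\nu). \tag{4.4}$$
In particular $w\in N(\bar v)$. If $F$ is not a vertex, let $r^\nu$ be the distance from $v^\nu$ to its relative boundary. Minimality of $F$ gives $r^\nu/\tau^\nu\to\infty$. For every unit vector $e$ parallel to $F$, (4.4) gives $r^\nu\langle e,w^\nu\rangle\le O(\tau^\nu)$, so $w\perp F-F$.

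Thus $w\in N_F$ in all cases. Applying (4.2) with $u=w$ in (4.3), we obtain $\limsup f_\nu^{v^\nu}(w^\nu)\le Q(\bar v,w)$. Hence $\limsup E^\nu\le0$. □

Over any other compact convex set, a convex function can have growth that no parabola detects.

**Proposition 4.2.** *If $C$ is not a polytope, there is a finite convex function $g\ge\sigma$ such that $(g-\sigma)(\tau w+\tau^2y)=O(\tau^3)$ for all $w$ and $y$, although $(g-\sigma)(x)$ is not $O(|x|^2)$ as $x\to0$.*

**Proof.** After translating $C$, we can work in its span and then compose with the orthogonal projection. So assume $0\in\operatorname{int}C$. The polar $C^\circ=\{\sigma\le1\}$ is a convex body and not a polytope. By Straszewicz's theorem [16; Theorem 18.6], it has exposed points $w_i\to\bar w$ with $d_i=|w_i-\bar w|>0$.

Choose $v_i\in C$ such that $\langle v_i,\cdot\rangle$ attains its maximum $1$ over $C^\circ$ only at $w_i$. Then choose $0<\eta_i\le d_i^2$ so small that all $w\in C^\circ$ with $(1+\eta_i)\langle v_i,w\rangle>1$ lie within $d_i/2$ of $w_i$. Put
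$$\ell_i(x)=(1+\eta_i)\langle v_i,x\rangle-\eta_i^3,\qquad g=\max\{\sigma,\ \sup_i\ell_i\}.$$
At $x=2\eta_i^2w_i$ we have $g(x)-\sigma(x)\ge\eta_i^3$, which proves the last assertion.

If $\ell_i(x)>\sigma(x)$, then $\sigma(x)>\eta_i^2$ and $d_i/2\le|x/\sigma(x)-\bar w|\le3d_i/2$. Since $\ell_i-\sigma\le\eta_i\sigma$, it follows for $x\ne0$ that
$$g(x)-\sigma(x)\le\sigma(x)\min\{\sigma(x)^{1/2},\ 4|x/\sigma(x)-\bar w|^2\}.$$
For $x=\tau w+\tau^2y$, this is $O(\tau^3)$ when $w$ is zero or a positive multiple of $\bar w$. For any other $w$, only finitely many indices can have $\ell_i(x)>\sigma(x)$ for small $\tau$, and each of them ceases to do so once $\sigma(x)\le\eta_i^2$. □

Say that $q$ *determines its realizations to second order* if any two of them differ by $o(|w|^2)$ at $0$. The freedom in choosing the scales in (3.5) shows that both hypotheses of Theorem 4.1 are forced.

**Theorem 4.3.** *Let $C$ be compact and let $q$ be a family in $\mathcal H$ satisfying (a)–(d). Then $q$ determines its realizations to second order if and only if $C$ is a polytope and $q$ is continuous.*

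**Proof.** Sufficiency is Theorem 4.1. Suppose $q$ determines its realizations to second order, and fix a finite realization $f$. Let $m_{k,\tau}$ be the function $m_\tau$ of (2.2) for $Q=R_k$, with $R_k$ from Proposition 3.3. Put
$$\beta_k(\tau)=\max_{|w|\le2}|\tau^{-2}f(\tau w)-m_{k,\tau}(w)|,\qquad\beta_k=\limsup_{\tau\searrow0}\beta_k(\tau).$$

We claim that $\beta_k\to0$. If not, $\beta_k>\beta>0$ for infinitely many $k$. Choose the scales inductively. Given $\tau_k$, pick $0<t_k\le\tau_k/(2k^3)$, with $\beta_k(t_k)>\beta$ whenever $\beta_k>\beta$. Then pick $\tau_{k+1}$ satisfying (3.5) and $2(k+1)^4\tau_{k+1}\le t_k$. By (3.8), the realization $\tilde f$ defined through (3.6) has
$$\max_{|w|\le2}|t_k^{-2}\tilde f(t_kw)-m_{k,t_k}(w)|\to0.$$
Thus $f-\tilde f$ is not $o(|w|^2)$, a contradiction.

For $w\in N(v)$ with $|w|\le1$, Proposition 2.1 now gives $|q_v(w)-R_k(v,w)|\le\beta_k$. By uniform convergence and homogeneity, $q$ is continuous. The same proposition provides, for such $v,w$ and any $\varepsilon>0$, a vector $y$ with
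$$\limsup f^v_\tau(w-\tau y)\le q_v(w)+\varepsilon. \tag{4.5}$$
Rescaling extends this to all $w\in N(v)$. Finiteness of any one $\beta_k$ also shows that $f-\sigma=O(|w|^2)$.

If $C$ is not a polytope, take $g$ from Proposition 4.2 and let $\tilde f=\max\{f,g\}$. Then $0\le\tilde f-f\le g-\sigma$. It follows that $\partial\tilde f(0)=C$, and that $\tilde f$ inherits both the lower limit inequality and (4.5). So $\tilde f$ realizes $q$. But $\tilde f-\sigma$ is not $O(|w|^2)$, which is again a contradiction. □

We can now say how far the criterion in [1; Theorem 4.3] extends to kinks. That criterion is the case of a singleton in the following.

**Corollary 4.4.** *Suppose $C=\partial f(0)$ is a polytope. Then $f$ is twice semi-differentiable at $0$ if and only if it is twice epi-differentiable there for every $v\in C$ and, for each $w$, the value $d^2f(0\,|\,v)(w)$ is finite and the same for all $v$ with $w\in N(v)$. For every compact convex $C$ that is not a polytope, the "if" assertion fails for some $f$.*

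**Proof.** Necessity is in Theorem 2.2. Conversely, the condition gives $q_v=h+\delta_{N(v)}$ for a single finite homogeneous $h$. A closed convex function is continuous relative to any polyhedral set on which it is finite [16; Theorem 10.2]. There are only finitely many cones $N(v)$, so $h$ is continuous. With $Q(v,w)=h(w)$, (4.1) becomes (2.5).

If $C$ is not a polytope, the function $g$ of Proposition 4.2 realizes $q_v=\delta_{N(v)}$ but is not twice semi-differentiable at $0$. □

These results also describe first derivatives of subgradient mappings. By [1; Theorem 4.1], twice epi-differentiability at $0$ for $v$ is equivalent to proto-differentiability of $\partial f$ there, with $D[\partial f](0\,|\,v)=\partial q_v$. Under their respective hypotheses, Corollaries 3.5 and 3.6 therefore list all the families of proto-derivatives that $\partial f$ can have over a single point.

One case is not settled here. When $n\ge3$ and $N$ is not piecewise continuous, conditions (a)–(c) are necessary for realization and (a)–(d) are sufficient, but we have proved (d) necessary only for realization with a common rate.
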